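\documentclass[onecolumn,aps]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Quantum Occam Learning from One Gaussian Integral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The quantum Occam theorem of Bang, Cho, and Jae states that $M$ copies of an arbitrary quantum state suffice to find a $G$-gate circuit state whose trace-distance error is at most a constant times the best possible, plus $\widetilde O(\sqrt{G/M})$. Its adaptive form achieves this without knowing $G$. We give a short, self-contained proof of both forms. Each copy is measured with the same Gaussian POVM, and the learner returns the candidate with the largest weighted score. An exact Gaussian integral bounds the expected ratio of two scores, and Markov's inequality finishes the argument. No tournament, unitary design, median-of-means estimator, or shadow-tomography theorem is needed. The constants are explicit, and adaptivity requires only a change of weights.
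\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A larger circuit ansatz can approximate more quantum states, but more copies are needed to choose among them. Bang, Cho, and Jae~\cite{bang} expressed this tradeoff as an Occam principle. Their main theorem says that a learner can compete with the best $G$-gate approximation of an arbitrary source, at a statistical cost $\widetilde O(\sqrt{G/M})$. They state it first for a fixed gate budget (their Theorem~2) and then as an oracle inequality over a hierarchy of budgets (their Theorem~3).

The difficulty lies in one step. After the circuit class is discretized, one must select among $K$ candidates using $O(\eps^{-2}\log K)$ copies. Reference~\cite{bang} describes a tournament of pairwise Helstrom tests and refers to the literature for running these incompatible tests on so few copies. The shortest complete route we know is that of Zhao \emph{et al.}~\cite{zhao}. It estimates all pairwise tests with Clifford classical shadows~\cite{hkp} and then applies a minimum-distance rule. It therefore rests on the third moments of the Clifford group, the shadow variance bound, and median-of-means estimation.

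In this work, we replace that step by a direct calculation. We measure each copy so that the outcome $z$ has a Gaussian density multiplied by $\bra z\hat\rho\ket z$. Each outcome multiplies the weight of a candidate $\hat\sigma$ by $\exp(\bra z\hat\sigma\ket z/8)$, and the heaviest candidate wins. The expected ratio of two such factors is a Gaussian integral. It shows that a candidate at distance $x$ from a good one falls behind by a factor $e^{-x^2/64}$ per copy. Summing over the candidates gives the fixed-budget theorem and the adaptive theorem together.

The theorems are those of Ref.~\cite{bang}, and the weighted Markov argument is that of Barron and Cover~\cite{barron}. Our contribution is the one-copy estimate, Lemma~\ref{lem:one}, which lets that classical argument apply directly to an arbitrary quantum source. The proofs of both theorems use no outside result beyond linear algebra and elementary probability. Section~\ref{sec:earlier} discusses the earlier work in more detail.

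\section{Circuit models for quantum data}\label{sec:setting}

We consider $n\ge2$ qubits and write $N=2^n$. The learner receives $M$ copies of an unknown, possibly mixed state $\hat\rho$. As in Ref.~\cite{bang}, any POVM is allowed and running time is not counted. Errors are measured by $D(\hat\rho,\hat\sigma)=\frac12\norm{\hat\rho-\hat\sigma}_1$. Logarithms are natural, and $\eps,\delta\in(0,1)$.

For pure states $\hat\sigma$ and $\hat\tau$, the operator $\hat\tau-\hat\sigma$ is traceless and has rank at most two. Its eigenvalues are therefore $D(\hat\sigma,\hat\tau)$, $-D(\hat\sigma,\hat\tau)$, and $N-2$ zeros. Taking the trace of its square gives
\begin{equation}
D(\hat\sigma,\hat\tau)^2=1-\Tr\hat\sigma\hat\tau .
\label{eq:pure}
\end{equation}

\subsection{Hypothesis classes and approximation error}

For $G\ge1$, let $\cS_{n,G}$ be the set of pure states prepared from $\ket{0^n}$ by at most $G$ two-qubit gates. The best approximation error is
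\begin{equation}
d_G(\hat\rho)=\inf_{\hat\sigma\in\cS_{n,G}}D(\hat\rho,\hat\sigma).
\end{equation}
The upper bounds below hold under any restriction on the gate set or the layout. One-qubit gates are absorbed into two-qubit gates. The conventions of Ref.~\cite{bang} allow $q=O(1)$ elementary gates per counted gate; for these, replace $G$ by $qG$ in Lemma~\ref{lem:net}, which changes only constants.

\subsection{Metric entropy by rounding}

An $\eta$-net of $\cS_{n,G}$ is a subset that comes within trace distance $\eta$ of every member. Let $\cN(\cS_{n,G},D,\eta)$ be the smallest size of such a net. The following bound is standard~\cite{caro,zhao,bang}, and we include its proof.

\begin{lemma}[Metric entropy]\label{lem:net}
For $0<\eta\le1$, we have $\log\cN(\cS_{n,G},D,\eta)\le32G\log(14nG/\eta)$.
\end{lemma}

\begin{proof}
Choose a circuit for each state and pad it with identities to $G$ gates. Label the state by listing, for each gate, its ordered pair of qubits and its $32$ real matrix coordinates rounded down to multiples of $\eta/(6G)$. The coordinates lie in $[-1,1]$, so there are at most $[n^2(12G/\eta+2)^{32}]^G\le(14nG/\eta)^{32G}$ labels. Keep one state for each label that occurs.

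If two states share a label, corresponding gates differ by at most $\sqrt{32}\,\eta/(6G)\le\eta/G$ in operator norm. Exchanging the gates one at a time shows that the output vectors satisfy $\norm{\psi-\phi}\le\eta$. By Eq.~\eqref{eq:pure}, their squared trace distance is $1-|\langle\psi|\phi\rangle|^2\le2-2|\langle\psi|\phi\rangle|\le\norm{\psi-\phi}^2\le\eta^2$.
\end{proof}

\section{Agnostic learning with a Gaussian measurement}\label{sec:agnostic}

\subsection{The one-copy estimate}

A standard complex Gaussian vector has covariance $\hat I$. Hence
\begin{equation}
\ket z\bra z\;\pi^{-N}e^{-\norm z^2}\,dz,\qquad z\in\mathbb C^N,
\label{eq:povm}
\end{equation}
is a POVM, where $dz$ is Lebesgue measure and $\ket z$ is not normalized. Let $z$ be its outcome on $\hat\rho$. For every Hermitian $\hat A<\hat I$,
\begin{equation}
\E\,e^{\bra z\hat A\ket z}
=\int\bra z\hat\rho\ket z\,\pi^{-N}e^{-\bra z(\hat I-\hat A)\ket z}\,dz
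=\frac{\Tr[\hat\rho(\hat I-\hat A)^{-1}]}{\det(\hat I-\hat A)},
\label{eq:gauss}
\end{equation}
because $\det(\hat I-\hat A)\,\pi^{-N}e^{-\bra z(\hat I-\hat A)\ket z}$ is the centered complex Gaussian density with covariance $(\hat I-\hat A)^{-1}$.

\begin{lemma}[One-copy estimate]\label{lem:one}
Let $\hat\rho$ be any state, and let $\hat\sigma,\hat\tau$ be pure states with $x:=D(\hat\sigma,\hat\tau)\ge4D(\hat\rho,\hat\sigma)$. Then
\begin{equation}
\E\,e^{\bra z(\hat\tau-\hat\sigma)\ket z/8}\le e^{-x^2/64}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\hat A=(\hat\tau-\hat\sigma)/8$ and $a=x/8$. The eigenvalues of $\hat A$ are $a,-a,0,\ldots,0$. Since $1/(1-s)\le1+s+2s^2$ for $|s|\le1/2$, Eq.~\eqref{eq:gauss} gives
\begin{equation}
\E\,e^{\bra z\hat A\ket z}\le\frac{1+\Tr\hat\rho\hat A+2a^2}{1-a^2}.
\label{eq:ranktwo}
\end{equation}
By Eq.~\eqref{eq:pure}, $\Tr\hat\sigma\hat A=-8a^2$. By assumption, $\norm{\hat\rho-\hat\sigma}_1\le4a$. Thus
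\begin{equation}
\Tr\hat\rho\hat A\le\Tr\hat\sigma\hat A+a\norm{\hat\rho-\hat\sigma}_1\le-4a^2,
\end{equation}
and the right side of Eq.~\eqref{eq:ranktwo} is at most $(1-2a^2)/(1-a^2)\le1-a^2\le e^{-a^2}$.
\end{proof}

\subsection{Selection by the largest score}

Let $\hat\sigma_1,\hat\sigma_2,\ldots$ be a finite or countable list of pure states, with repetitions allowed. Give them weights $w_k>0$ with $\sum_kw_k\le1$. The learner measures each copy with the POVM~\eqref{eq:povm} and obtains $z_1,\ldots,z_M$. It returns $\hat\sigma_h$, where $h$ is the first index maximizing
\begin{equation}
W_k=w_k\prod_{t=1}^Me^{\bra{z_t}\hat\sigma_k\ket{z_t}/8}.
\label{eq:score}
\end{equation}
The maximum exists for an infinite list as well, since $w_k\to0$ and the product is bounded in $k$.

\begin{lemma}[Weighted selection among pure states]\label{lem:select}
For every state $\hat\rho$, with probability at least $1-\delta$,
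\begin{equation}
D(\hat\rho,\hat\sigma_h)\le\min_i\left[5D(\hat\rho,\hat\sigma_i)+8\sqrt{\frac1M\log\frac1{w_i\delta}}\right].
\label{eq:select}
\end{equation}
\end{lemma}

\begin{proof}
Fix a minimizing index $i$. It exists because the second term diverges along an infinite list, and it does not depend on the outcomes. Let $r$ be the second term at $i$, so that $e^{-Mr^2/64}=w_i\delta$. Call $k$ \emph{far} if $D(\hat\sigma_i,\hat\sigma_k)\ge4D(\hat\rho,\hat\sigma_i)+r$. For far $k$, Markov's inequality, independence of the outcomes, and Lemma~\ref{lem:one} give
\begin{equation}
\Pr[h=k]\le\Pr[W_k\ge W_i]\le\E\frac{W_k}{W_i}\le\frac{w_k}{w_i}\,e^{-Mr^2/64}=w_k\delta .
\label{eq:markov}
\end{equation}
Summing over far $k$ shows that $h$ is far with probability at most $\delta$. If $h$ is not far, the triangle inequality gives $D(\hat\rho,\hat\sigma_h)\le5D(\hat\rho,\hat\sigma_i)+r$.
\end{proof}

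\subsection{The theorem at fixed complexity}

Equal weights on a net give Theorem~2 of Ref.~\cite{bang}.

\begin{theorem}[Agnostic quantum Occam theorem]\label{thm:agnostic}
Fix $G\ge1$ and suppose that
\begin{equation}
M\ge\frac{256}{\eps^2}\left[32G\log\frac{140nG}{\eps}+\log\frac1\delta\right].
\label{eq:M}
\end{equation}
There is a learner that, given $M$ copies of any $n$-qubit state $\hat\rho$, returns $\hat\sigma\in\cS_{n,G}$ such that, with probability at least $1-\delta$,
\begin{equation}
D(\hat\rho,\hat\sigma)\le5d_G(\hat\rho)+\eps .
\end{equation}
For arbitrary $M\ge1$, the same conclusion holds with $\eps$ replaced by
\begin{equation}
R_G(M,\delta):=9\sqrt{\frac{32G\log(14nG\sqrt M)+\log(1/\delta)}{M}}.
\label{eq:R}
\end{equation}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:select} with equal weights to a smallest $\eta$-net, of size $K$. The closest net point is within $d_G(\hat\rho)+\eta$ of $\hat\rho$, so
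\begin{equation}
D(\hat\rho,\hat\sigma)\le5d_G(\hat\rho)+5\eta+8\sqrt{\log(K/\delta)/M}.
\label{eq:netbound}
\end{equation}
Bound $K$ by Lemma~\ref{lem:net}. For $\eta=\eps/10$, condition~\eqref{eq:M} makes each of the last two terms at most $\eps/2$. For $\eta=M^{-1/2}$, their sum is at most $R_G(M,\delta)$, because the numerator in Eq.~\eqref{eq:R} exceeds $25$.
\end{proof}

\section{Adaptive selection and the supported gate count}\label{sec:adaptive}

\subsection{The theorem for a hierarchy of classes}

When the right gate budget is unknown, we put the nets for all budgets in one list. This gives Theorem~3 of Ref.~\cite{bang}, and the hierarchy may now be infinite.

\begin{theorem}[Adaptive quantum Occam theorem]\label{thm:adaptive}
Let $G_0<G_1<\cdots$ be gate budgets with weights $\pi_j>0$, $\sum_j\pi_j\le1$. Let $r_j>0$ satisfy
\begin{equation}
Mr_j^2\ge4\left[\log\cN(\cS_{n,G_j},D,r_j/16)+\log\frac1{\pi_j\delta}\right].
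\label{eq:rj}
\end{equation}
There is a learner that, given $M$ copies of any $n$-qubit state $\hat\rho$, returns $\hat\sigma\in\bigcup_j\cS_{n,G_j}$ such that, with probability at least $1-\delta$,
\begin{equation}
D(\hat\rho,\hat\sigma)\le5\inf_j\left[d_{G_j}(\hat\rho)+r_j\right].
\label{eq:oracle}
\end{equation}
Moreover, for each $G_{\max}\le\infty$ there is a learner, independent of $\delta$, that returns $\hat\sigma\in\bigcup_{G\le G_{\max}}\cS_{n,G}$ such that, with probability at least $1-\delta$,
\begin{equation}
D(\hat\rho,\hat\sigma)\le\inf_{G\le G_{\max}}\left[5d_G(\hat\rho)+R_G(M,2^{-G}\delta)\right],
\qquad
R_G(M,2^{-G}\delta)=\widetilde O\left(\sqrt{\frac{G+\log(1/\delta)}{M}}\right).
\label{eq:allG}
\end{equation}
\end{theorem}

\begin{proof}
For each $j$, list a smallest $(r_j/16)$-net of $\cS_{n,G_j}$ and divide the weight $\pi_j$ equally among its points. At the point of this net closest to $\hat\rho$, the bracket in Eq.~\eqref{eq:select} is at most $5d_{G_j}(\hat\rho)+5r_j/16+4r_j$, by Eq.~\eqref{eq:rj}. Lemma~\ref{lem:select} now gives Eq.~\eqref{eq:oracle}.

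For Eq.~\eqref{eq:allG}, list a smallest $M^{-1/2}$-net of each $\cS_{n,G}$ and divide the weight $2^{-G}$ equally among its points. At the closest point of level $G$, the bracket is bounded by the right side of Eq.~\eqref{eq:netbound} with $2^{-G}\delta$ in place of $\delta$.
\end{proof}

\subsection{The gate count supported by the samples}

The upper bounds are now proved. Reference~\cite{bang} pairs them with a lower bound to obtain its sample-supported expressibility law. For completeness, Appendix~\ref{app:lower} derives that lower bound by a known method.

\begin{corollary}[Sample-supported expressibility]\label{cor:law}
Allow arbitrary two-qubit gates on any pair of qubits, and let $\eps\le1/4$ and $\delta\le1/10$. The number of copies needed to learn every state of $\cS_{n,G}$ to error $\eps$ with probability $1-\delta$ is at least a universal constant times
\begin{equation}
\frac{\min\{2^n,G\}+\log(1/\delta)}{\eps^2},
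\end{equation}
and this number suffices up to logarithmic factors.
\end{corollary}

At constant confidence, $M$ copies therefore support $\widetilde\Theta(M\eps^2)$ gates, until the tomography scale $2^n$ is reached.

\section{Relation to earlier work}\label{sec:earlier}

\subsection{Relation to quantum hypothesis selection}

Lemma~2 of Ref.~\cite{bang} asserts selection with $O(\eps^{-2}\log(K/\delta))$ copies among arbitrary, possibly mixed candidates. We neither use nor prove that statement. The selection theorem of B\u{a}descu and O'Donnell~\cite[Theorem~1.5]{bo}, which is cited for it, reaches this rate under a separation promise and otherwise has higher powers of $\log K$. Recent shadow-tomography bounds, applied to the pairwise tests, cost either $\eps^{-2}\log^2K$ copies~\cite{jhl,gpstw} or $\eps^{-3}\sqrt{\log N}\log K$ copies~\cite{copw}. These bounds do not yield Eq.~\eqref{eq:M}.

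Only pure candidates occur in the Occam theorems. Zhao \emph{et al.}~\cite{zhao} observed that the Helstrom tests then have low rank, so classical shadows can estimate all of them with $O(\eps^{-2}\log K)$ copies. They state their theorem for a source inside the circuit class. However, the minimum-distance rule, which goes back to Yatracos~\cite{yatracos}, also handles an arbitrary source. We regard this as the closest earlier proof.

\subsection{Origins of the ingredients}

In polar coordinates, the POVM~\eqref{eq:povm} is a familiar measurement. One measures in a Haar-random basis and multiplies the observed unit vector by an independent radius whose square has the $\mathrm{Gamma}(N+1,1)$ law. The radius carries no information, but it puts Eq.~\eqref{eq:gauss} in closed form. Exponential tail bounds for Haar-random measurements were obtained by Gu\c{t}\u{a} \emph{et al.}~\cite{gkkt} and by Helsen and Walter~\cite{hw}, using symmetric subspaces or Schur--Weyl duality to control moments of every order. Measurements built from Gaussian vectors also appear in state identification~\cite{sen} and low-rank tomography~\cite{nz}.

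With equal weights, our learner picks the candidate nearest in Frobenius norm to the average of the matrices $\ket{z_t}\bra{z_t}-\hat I$. It is thus a version of projected least squares~\cite{gkkt} and of the projected classical shadows of Qin \emph{et al.}~\cite{qin}, who treat a source inside the model class. With general weights, it is a two-part minimum-description-length estimator, and Eq.~\eqref{eq:markov} follows Barron and Cover~\cite{barron}. Exponential-moment inequalities like Lemma~\ref{lem:one} are known in classical learning theory as central conditions~\cite{erven}.

\subsection{Comparison with the classical-shadow proof}

Table~\ref{tab:compare} lists what each argument needs once its citations are unfolded. The net is common to both.

\begin{table}[h]
\centering
\setlength{\tabcolsep}{8pt}
\begin{tabular}{lll}
\hline\hline
Step & Classical-shadow proof~\cite{zhao,hkp} & Present proof\\
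\hline
One-copy analysis & Clifford 3-design property, shadow variance bound & One Gaussian integral\\
Statistics & A Helstrom estimate for every pair & A score for every candidate\\
Tail bound & Chebyshev, median of means, Chernoff & Markov\\
Decision & Minimum-distance rule over all pairs & Largest score\\
Unknown $G$ & A further penalized comparison & A change of weights\\
\hline\hline
\end{tabular}
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\end{table}

It may be surprising that one score per candidate suffices. The score estimates a fidelity, and by Eq.~\eqref{eq:pure} a trace-distance error $\eps$ corresponds to a fidelity error $\eps^2$. Bounding the error of each estimate separately would lead to $\eps^{-4}$ copies. Our proof uses only ratios of scores. For two candidates at distance $x$, both the drift and the fluctuation term in Eq.~\eqref{eq:ranktwo} are of order $x^2$, and the fixed coefficient $1/8$ makes the drift dominate at every scale.

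\section{Summary and discussion}\label{sec:summary}

We have derived the agnostic and adaptive quantum Occam theorems from a rounding argument, a Gaussian integral, and Markov's inequality. The learner measures one copy at a time, and its measurement does not depend on the circuit class, the accuracy, or the confidence. The factor $5$ was chosen to keep the proof short. Appendix~\ref{app:constant} lowers it to any constant above $\sqrt2$, which is less than the factor $3$ in the usual minimum-distance analysis.

Circuits enter only through Lemma~\ref{lem:net}, so the proof applies to any family of pure states with a covering bound. It does not make the search over the net efficient. For mixed candidates of large rank, Eq.~\eqref{eq:gauss} remains valid, but Lemma~\ref{lem:one} relies on rank two and a different argument would be needed.

\appendix

\section{A smaller approximation factor}\label{app:constant}

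Fix $c>\sqrt2$, put $\kappa=1/2-1/c^2$, and replace the coefficient $1/8$ in Eq.~\eqref{eq:score} by $\kappa/16$. We show that Lemma~\ref{lem:select} then holds with $c$ and $8/\kappa$ in place of $5$ and $8$. Both theorems follow as before, with factor $c$ on $d_G(\hat\rho)$ and the other constants depending on $c$.

For pure $\hat\sigma$, the traceless operator $\hat\rho-\hat\sigma$ has at most one negative eigenvalue. Its smallest eigenvalue is therefore $-D(\hat\rho,\hat\sigma)$, and the others are nonnegative with sum $D(\hat\rho,\hat\sigma)$. Hence its Frobenius norm satisfies
\begin{equation}
D(\hat\rho,\hat\sigma)^2\le\norm{\hat\rho-\hat\sigma}_2^2\le2D(\hat\rho,\hat\sigma)^2 .
\end{equation}
Let $i$ minimize the new bound, and again define $r>0$ by $e^{-Mr^2/64}=w_i\delta$. Now call $k$ far if $y:=D(\hat\rho,\hat\sigma_k)\ge cD(\hat\rho,\hat\sigma_i)+r/\kappa$. For such $k$,
\begin{equation}
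\Tr\hat\rho(\hat\sigma_k-\hat\sigma_i)
=\tfrac12\norm{\hat\rho-\hat\sigma_i}_2^2-\tfrac12\norm{\hat\rho-\hat\sigma_k}_2^2
\le\frac{y^2}{c^2}-\frac{y^2}2=-\kappa y^2 .
\end{equation}
Put $\hat A=\kappa(\hat\sigma_k-\hat\sigma_i)/16$ and $b=\kappa y/8$. Then $\Tr\hat\rho\hat A\le-4b^2$. Since $D(\hat\sigma_i,\hat\sigma_k)\le2y$, the eigenvalues of $\hat A$ are $a,-a,0,\ldots,0$ with $0\le a\le b\le1/16$. Equation~\eqref{eq:ranktwo} uses only this form of the spectrum, so
\begin{equation}
\E\,e^{\bra z\hat A\ket z}\le\frac{1-2b^2}{1-b^2}\le e^{-b^2}\le e^{-r^2/64}.
\end{equation}
Thus Eq.~\eqref{eq:markov} holds unchanged, and $h$ is far with probability at most $\delta$.

\section{The matching lower bound}\label{app:lower}

This appendix proves Corollary~\ref{cor:law} and is not used for Theorems~\ref{thm:agnostic} and~\ref{thm:adaptive}. The embedding of a small register is as in Refs.~\cite{zhao,bang}, and the moment argument comes from Refs.~\cite{harrow,ssw}. We use three published facts.
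\begin{enumerate}
\item[(i)] For a universal integer $B$, every pure state of $k\ge2$ qubits can be prepared exactly with at most $B2^k$ two-qubit gates~\cite{plesch}.
\item[(ii)] A Haar-random pure state $\hat\sigma$ on $\mathbb C^d$ satisfies $\E\,\hat\sigma^{\otimes m}=\hat\Pi_m/s_m$, where $\hat\Pi_m$ projects onto the symmetric subspace and $s_m=\Tr\hat\Pi_m=\binom{m+d-1}{d-1}$~\cite{harrow}.
\item[(iii)] If a measurement distinguishes two states with error probability at most $\delta$ on each, their trace distance is at least $1-2\delta$~\cite{helstrom}.
\end{enumerate}
By (i), the class stops growing at $G=B2^n$. The sufficiency claim thus follows from Theorem~\ref{thm:agnostic} with gate budget $\min\{G,B2^n\}$.

For necessity, take the largest $k\le n$ such that $\cS_{n,G}$ contains every pure state of the first $k$ qubits, with the others in $\ket0$. One gate suffices for $k=2$. Together with (i), this shows that $d=2^k$ satisfies $d\ge4$ and $d\ge\min\{2^n,G/(2B)\}$.

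Run the learner on a Haar-random pure state $\hat\sigma$ of this register, and replace its output by a nearest pure state $\hat\tau$ of the register. This at most doubles the error, and it defines a POVM $\hat E(d\hat\tau)$ on $(\mathbb C^d)^{\otimes M}$. Set $m=M+d$. By Eq.~\eqref{eq:pure}, fact (ii), and $\hat\Pi_{M+m}\le\hat\Pi_M\otimes\hat I$,
\begin{align}
(1-\delta)(1-4\eps^2)^m\le\E(\Tr\hat\sigma\hat\tau)^m
&=\frac1{s_{M+m}}\int\Tr\bigl[(\hat E(d\hat\tau)\otimes\hat\tau^{\otimes m})\hat\Pi_{M+m}\bigr]\nonumber\\
&\le\frac{s_M}{s_{M+m}}=\prod_{l=1}^{d-1}\frac{M+l}{M+m+l}\le2^{-(d-1)}.
\end{align}
Write $L=-\log(1-4\eps^2)$, so that $L\le\min\{0.3,6\eps^2\}$. Taking logarithms gives $(M+d)L\ge(d-1)\log2-\log(10/9)\ge0.4d$. Hence $ML\ge0.1d$, and $M\ge d/(60\eps^2)$.

Finally, the learner distinguishes two pure states of the register at distance $3\eps$, with error probability at most $\delta$ on each. Fact (iii) and Eq.~\eqref{eq:pure}, applied to their $M$th tensor powers, give $(1-9\eps^2)^M\le1-(1-2\delta)^2\le4\delta$. In the stated range, $-\log(1-9\eps^2)\le21\eps^2$ and $\log(1/(4\delta))\ge\frac13\log(1/\delta)$. Therefore $M\ge\log(1/\delta)/(63\eps^2)$. Averaging the two lower bounds completes the proof.

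\end{document}
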